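# An Entropy Threshold for Almost Everywhere Calmness of the Argmin Mapping in Convex Semi-infinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Klatte and Kummer showed that calmness of a restricted level set mapping is, under the Slater condition, sufficient but not necessary for calmness of the argmin mapping of a convex semi-infinite program. We ask whether the argmin mapping is calm at almost every canonical parameter, in the sense of Haar null sets. The answer depends on the metric entropy of the family of constraint functions, in a suitable pseudometric. If this entropy is $O(\eta^{-\theta})$ with $\theta<1$, then almost every solvable problem has a unique solution, at which the argmin mapping is calm. For $1\le\theta<2$, the same holds with Hölder calmness of any order below $1/\theta$, and in dimension $n\ge2$ the order $1/\theta$ can fail. In particular, calmness holds almost everywhere if the constraint functions are locally uniformly bounded in $C^s$ for some $s>n+1$. For $n\ge2$, no $s<n+1$ suffices.

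**Keywords** Calm multifunctions · Optimal set mapping · Convex semi-infinite programs · Haar null sets · Metric entropy

**Mathematics Subject Classification** 49J53 · 49K40 · 90C31 · 90C34

## 1 Introduction

This paper concerns convex programs in $\mathbb R^n$ whose inequality constraints are indexed by a compact space. They are perturbed canonically: a linear term is added to the objective, and the right-hand side varies in the space of continuous functions. We want to know how large the set of parameters is at which the *argmin mapping* fails to be calm.

For linear programs of this type with a Slater point, Cánovas et al. [1] proved that the argmin mapping is calm exactly when a restricted level set mapping is calm. Klatte and Kummer [2] extended the sufficiency to nonlinear models and gave two convex counterexamples to the necessity. Our question comes from these examples. In both, the level set test fails on an open set of parameters on which the argmin mapping is Lipschitz. On the other hand, if the parabola in their second example is described by its tangents, then calmness is lost, and no small smooth change of the parameter restores it (Example 2.1 below). Which behavior is typical?

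The criteria and moduli in [1–5] refer to one given parameter. For finitely many constraints, calmness at almost every parameter follows from Mignot's theorem on monotone mappings [6, 7]. Generic results for smooth or semialgebraic programs with finite dimensional parameters are given in [8, 9], and a category result for linear semi-infinite programs in [10]. For convex semi-infinite programs, the standard tools give less. Alexandrov's theorem yields quadratic growth for almost every linear term, and under the Slater condition this implies Hölder calmness of order $1/2$ (cf. [11, Sect. 4.4]). The theorems of Alexandrov and Mignot do not carry over to infinite dimensional parameter spaces (cf. [12]), and we know of no earlier almost everywhere result of higher order for this model.

We have two aims. The first is to prove calmness outside a Haar null set [13, 14] under an entropy condition on the constraint functions. The condition does not involve the objective and requires no differentiability. It holds, for instance, whenever the constraints depend Hölder continuously on a finite dimensional index. The second aim is to show that, for $n\ge2$, the exponent in this condition and the Hölder orders obtained beyond it are best possible.

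Our proof combines Mignot's theorem with a random perturbation that separates active from inactive constraints. This idea goes back to the isolation lemma [15]. Exponential shifts were used for a similar purpose in [16] and, to obtain large slacks in linear programs, in [17]. We count essential constraints by Helly's theorem as in [18]. Perturbations on infinitely many scales were used to prove prevalence in ergodic optimization in [19].

Section 2 fixes the model and the tools. Section 3 contains a pointwise criterion and the main theorem. Special classes and the counterexample are treated in Sect. 4, and Sect. 5 concludes.

## 2 Notation and Preliminaries

We study the model of [2, Sect. 4.3],

$$P(t),\ t=(c,b):\qquad h(x)+c'x\to\min_x\quad\text{s.t.}\quad g_i(x)\le b_i,\ i\in I. \tag{1}$$

Throughout, $I$ is a nonempty compact Hausdorff space, $h,g_i:\mathbb R^n\to\mathbb R$ are convex, and $(i,x)\mapsto g_i(x)$ is continuous. The parameter space is $T=\mathbb R^n\times C(I)$ with $\|t\|=\|c\|+\max_i|b_i|$. The norm on $\mathbb R^n$ is Euclidean, with closed unit ball $B$. We write $M(b)$ for the feasible set, $\Psi(t)$ for the solution set, and $\mathbf 1\in C(I)$ for the constant function.

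The mapping $\Psi$ is *calm of order* $\alpha\in(0,1]$ at $(\bar t,\bar x)\in\operatorname{gph}\Psi$ if, for some $\kappa$ and some neighborhood $V$ of $\bar x$,

$$\Psi(t)\cap V\subset\Psi(\bar t)+\kappa\|t-\bar t\|^\alpha B\quad\text{for all } t \text{ near }\bar t.$$

Calmness is the case $\alpha=1$. We will prove a stronger property. Call $\Psi$ *$\alpha$-stable* at $\bar t$ if, for some $\bar x$ and $\kappa$,

$$\emptyset\ne\Psi(t)\subset\bar x+\kappa\|t-\bar t\|^\alpha B\quad\text{for all } t\text{ near }\bar t.$$

A subset of $T$ is *Haar null* if it lies in a Borel set $E$ such that, for some Radon probability measure $\nu$, one has $\nu(E+t)=0$ for all $t\in T$. One may take $\nu$ with compact support. Haar null sets have empty interior and are stable under countable unions. In finite dimensions they are the Lebesgue null sets [14]. "Almost every $t\in T$" refers to this notion.

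*Example 2.1* Let $I=[-1,1]$, $h(x)=x_2$ and $g_i(x)=2ix_1-x_2$. For $b_i=i^2$, the constraints are tangents to the parabola of [2, Example 3.2]. Let $b$ be any differentiable, strictly convex function, and let $c$ be small. Then $M(b)$ is the epigraph of the differentiable function $x_1\mapsto\max_i(2ix_1-b_i)$. The solution is unique, but the objective does not grow linearly along the boundary. By [3, Thm. 2], $\Psi$ is not calm there. So calmness may fail on an open subset of a finite dimensional family of parameters. □

Let $X=RB$ with $R\in\mathbb N$. Denote by $\Psi_X(t)$ the solution set of (1) with the additional constraint $x\in X$. Let $T_X$ be the open set of parameters with a Slater point in $X$, i.e., with $g_i(\tilde x)<b_i$ for some $\tilde x\in X$ and all $i$. We use three standard facts of convex optimization.

- **(F1)** On $T_X$, the mapping $\Psi_X$ has nonempty values and a relatively closed graph.
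- **(F2)** If $t\in T_X$ and $x\in\Psi_X(t)$, there are finitely many indices $j$ with $g_j(x)=b_j$ and multipliers $\lambda_j>0$ such that $x$ minimizes $h(y)+c'y+\sum_j\lambda_jg_j(y)$ on $X$. The sum of the multipliers is bounded, locally uniformly in $t$.
- **(F3)** If $\emptyset\ne\Psi_X(t)\subset\operatorname{int}X$, then $\Psi(t)=\Psi_X(t)$.

We also need the following consequence of Mignot's theorem ([6], [7, Thm. 12.65]), obtained by passing to a maximal monotone extension.

**Proposition 2.1** *Let $\Phi:\mathbb R^q\rightrightarrows\mathbb R^q$ be monotone. For almost every $\bar w\in\operatorname{int}\operatorname{dom}\Phi$, the set $\Phi(\bar w)$ is a singleton $\{\bar y\}$, and there is a $\kappa$ with $\|y-\bar y\|\le\kappa\|w-\bar w\|$ for all $w$ near $\bar w$ and all $y\in\Phi(w)$.*

To measure the size of the constraint family, let $d_X(i,j)$ be the least $\eta\ge0$ such that

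$$|(g_i-g_j)(x)-(g_i-g_j)(y)|\le\eta\|x-y\|+\eta^2\qquad\forall x,y\in X. \tag{2}$$

This is a pseudometric on $I$, and

$$d_X(i,j)\le\min\Big\{\operatorname{Lip}_X(g_i-g_j),\ \big(2\max_X|g_i-g_j|\big)^{1/2}\Big\}. \tag{3}$$

In particular, $d_X$ is continuous on $I\times I$. Define the *entropy*

$$H_X(\eta):=1+\log\big(\text{least number of closed } d_X\text{-balls of radius }\eta\text{ covering } I\big).$$

## 3 Calmness at Almost Every Parameter

Fix $X$ and write $d=d_X$. Given $e_1,\dots,e_m\in C(I)$, $m\ge0$, we call $\Psi_X$ *stable along* $e_1,\dots,e_m$ at $\bar t\in T_X$ if $\Psi_X(\bar t)=\{\bar x\}$ and, for some $\kappa$,

$$\Psi_X\Big(\bar c+u,\ \bar b+\sum_lv_le_l\Big)\subset\bar x+\kappa\|(u,v)\|B\quad\text{for all }(u,v)\in\mathbb R^{n+m}\text{ near }0.$$

**Lemma 3.1** *The set $E$ of all $t\in T_X$ at which $\Psi_X$ is not stable along $e_1,\dots,e_m$ is Borel. For every $t^0\in T$, the set $\{(u,v)\mid t^0+(u,\sum_lv_le_l)\in E\}$ is Lebesgue null.*

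*Proof* Since $X$ is bounded, $t\in T_X$ lies in $E$ if and only if, for every $\kappa\in\mathbb N$, there are $u,v,x,z$ with

$$t':=t+\Big(u,\sum_l v_le_l\Big)\in T_X,\quad x\in\Psi_X(t),\quad z\in\Psi_X(t'),\quad\|z-x\|>\kappa\|(u,v)\|.$$

For fixed $\kappa$, these conditions define an $F_\sigma$ set by (F1). Its projection along the $\sigma$-compact space of all $(u,v,x,z)$ is again $F_\sigma$. Hence $E$ is Borel.

Whenever $(c,b)=t^0+(u,\sum_l v_le_l)\in T_X$, let $\Phi(u,v)$ consist of all $(-x,-w)$, where $x$ and $\lambda$ are as in (F2) and $w_l=\sum_j\lambda_je_l(j)$. If also $(-\tilde x,-\tilde w)\in\Phi(\tilde u,\tilde v)$, then (F2) and the feasibility of $\tilde x$ give

$$h(\tilde x)-h(x)+c'(\tilde x-x)+w'(\tilde v-v)\ge0.$$

Adding the symmetric inequality yields $(\tilde u-u)'(\tilde x-x)+(\tilde v-v)'(\tilde w-w)\le0$. So $\Phi$ is monotone with open domain, and Proposition 2.1 applies. □

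The next result passes from finitely many directions to all of $C(I)$. Like [2, Thm. 3.1], it assumes a calmness property of level sets. Here they are the level sets of the slack, regarded as a function of the index.

**Proposition 3.1** *Let $1\le p<2$, $\bar t\in T_X$, $\bar x\in\Psi_X(\bar t)$ and $\sigma_i:=\bar b_i-g_i(\bar x)$. Let $i_1,\dots,i_m$ be active indices at mutually positive distances. Suppose that, for some $\gamma,\delta>0$,*

*(i) $\sigma_i\ge\gamma\min_ld(i,i_l)^p$ for all $i\in I$ (for $m=0$, this means that no index is active);*

*(ii) $\Psi_X$ is stable at $\bar t$ along functions $e_1,\dots,e_m$ such that, on $U_l:=\{i\mid d(i,i_l)\le\delta\}$, the function $e_l$ equals $1$ and the others vanish.*

*Then there is a $\kappa$ with*

$$\|x-\bar x\|\le\kappa\|t-\bar t\|^{1/p}\qquad\forall(t,x)\in\operatorname{gph}\Psi_X. \tag{4}$$

*Proof* Decrease $\delta$ so that the mutual distances of the $i_l$ exceed $2\delta$ and $\delta^{2-p}\le\gamma/2$. The sets $U_l$ are then compact and disjoint, and $\sigma$ is bounded away from zero outside their union. Put

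$$\bar g_i:=g_i-\bar b_i,\qquad G_l:=\max_{i\in U_l}\bar g_i.$$

Each $G_l$ is finite and convex, hence Lipschitz on $X$.

Assume that (4) fails. Then there is a sequence of points $(t,x)\in\operatorname{gph}\Psi_X$, whose index we suppress, such that $r:=\|t-\bar t\|$ and $D:=\|x-\bar x\|>0$ satisfy $r^{1/p}=o(D)$. Since $X$ is bounded, $r\to0$. By (F1) and (ii), also $D\to0$, and so $r=o(D)$.

*Step 1: nearly active indices.* Let $i\in U_l$ satisfy $\bar g_i(x)\ge-r$, and put $\eta=d(i,i_l)$. Feasibility gives $\bar g_{i_l}(x)\le r$. Hence (i) and (2) imply

$$\gamma\eta^p\le\sigma_i\le2r+\eta D+\eta^2,\qquad\text{so that}\qquad\tfrac\gamma2\eta^p\le2r+\eta D.$$

Thus either $\eta^p\le8r/\gamma$, or $\eta>0$ and $\eta^{p-1}\le4D/\gamma$. For $p=1$, the second case is eventually impossible. For $1<p<2$, it gives $\eta=O(D^{1/(p-1)})=o(D)$. Therefore all these indices satisfy $d(i,i_l)\le\omega$ with a common $\omega=o(D)$.

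*Step 2: aggregation.* Take multipliers $\lambda_j$ for $(t,x)$ as in (F2). Their indices satisfy $\bar g_j(x)\ge-r$, so eventually each lies in some $U_l$. For such a $j$, choose $i\in U_l$ with $\bar g_i(x)=G_l(x)$. Step 1 applies to both $i$ and $j$, whence $d(i,j)\le2\omega$ and

$$g_j(y)-g_j(x)\le G_l(y)-G_l(x)+2\omega\|y-x\|+4\omega^2\qquad\forall y\in X.$$

Put $\Lambda_l:=\sum_{j\in U_l}\lambda_j$ and $\ell(y):=h(y)+c'y+\sum_l\Lambda_lG_l(y)$. By (F2), there is a constant $C$ with

$$\ell(y)\ge\ell(x)-C(\omega\|y-x\|+\omega^2)\qquad\forall y\in X.$$

*Step 3: an exact solution nearby.* Let $z$ minimize $\ell(y)+\|y-x\|^2$ on $X$. Then $\|z-x\|^2\le C(\omega\|z-x\|+\omega^2)$, so $\|z-x\|=O(\omega)=o(D)$. By convexity, $z$ also minimizes $\ell(y)+2(z-x)'y$ on $X$. Define

$$u:=c-\bar c+2(z-x),\qquad v_l:=\begin{cases}G_l(z),&\Lambda_l>0,\\ \max\{G_l(z),0\},&\Lambda_l=0.\end{cases}$$

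We have $G_l(x)\le r$ for all $l$, and $G_l(x)\ge-r$ if $\Lambda_l>0$. Hence $\|(u,v)\|=o(D)$.

For the right-hand side $\bar b+\sum_lv_le_l$, the constraints indexed by $U_l$ say that $G_l\le v_l$. The point $z$ satisfies them, with equality if $\Lambda_l>0$. Eventually it also satisfies all remaining constraints, because their slacks at $\bar x$ are bounded away from zero. Since $z$ minimizes the corresponding Lagrangian, $z\in\Psi_X(\bar c+u,\bar b+\sum_lv_le_l)$. Now (ii) gives $\|z-\bar x\|=o(D)$. Thus $D\le\|x-z\|+\|z-\bar x\|=o(D)$, a contradiction. □

To obtain assumption (i), we use an estimate for finite programs that does not depend on the number of constraints. Least-norm solutions depend measurably on the random data below, by [7, Thm. 14.37].

**Lemma 3.2** *Let $f,G_1,\dots,G_N:\mathbb R^n\to\mathbb R$ be convex, let $\xi_1,\dots,\xi_N$ be independent exponential variables with mean $\tau$, and let $\varepsilon>0$. Consider*

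$$f(x)\to\min_{x\in X}\quad\text{s.t.}\quad G_q(x)+\xi_q\le0,\quad q=1,\dots,N.$$

*Outside an event of probability at most $(n+1)(e^{\varepsilon/\tau}-1)$, the following holds. If the program is feasible, then at most $n+1$ constraints have slack at most $\varepsilon$ at its least-norm solution $x^*$, and all of these are active.*

*Proof* Let $y^q$ be the least-norm solution of the program without constraint $q$, and put $r_q:=-G_q(y^q)$. If that program is infeasible, put $r_q:=+\infty$. Then $r_q$ is independent of $\xi_q$. Call $q$ *essential* if $\xi_q>r_q$.

Let $Y$ be the set of all $y\in X$ for which $(f(y),\|y\|)$ is lexicographically smaller than $(f(x^*),\|x^*\|)$. If the full program is infeasible, let $Y:=X$. The set $Y$ is convex and contains $y^q$ for each essential $q$. The convex sets $\{y\in Y\mid G_q(y)+\xi_q\le0\}$ have no common point. By Helly's theorem, the same is true of a subfamily with at most $n+1$ members. This subfamily includes every essential $q$, since otherwise $y^q$ would be a common point. So at most $n+1$ indices are essential.

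Suppose that the full program is feasible. An essential constraint $q$ is active at $x^*$, since otherwise a short step from $x^*$ towards $y^q$ would give a feasible point of $Y$. If $q$ is not essential, then $y^q=x^*$, and the slack is $r_q-\xi_q$. The assertion can therefore fail only if $r_q-\varepsilon\le\xi_q\le r_q$ for some $q$. By independence and the form of the exponential law,

$$\sum_q\mathbb P(r_q-\varepsilon\le\xi_q\le r_q)\le(e^{\varepsilon/\tau}-1)\sum_q\mathbb P(\xi_q>r_q)\le(n+1)(e^{\varepsilon/\tau}-1).\qquad\square$$

**Theorem 3.1** *Consider the program (1). Let $1\le p<2$, and suppose that*

$$\sum_{k=1}^\infty\big(2^{-kp}H_X(2^{-k})\big)^{1/2}<\infty\qquad\text{for every } X=RB,\ R\in\mathbb N. \tag{5}$$

*Then, for almost every $t\in T$, either $\Psi(t)=\emptyset$ or $\Psi$ is $(1/p)$-stable at $t$. In particular, if (5) holds with $p=1$, then $\Psi$ is single-valued and calm at almost every parameter in its domain.*

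*Proof* *Step 1: localization.* Let $A_X$ be the set of all $\bar t$ for which (4) holds with some $\bar x\in X$ and some $\kappa\in\mathbb N$. For fixed $\kappa$ this condition is closed in $\bar t$, so $A_X$ is Borel. It suffices to show that every $T_X\setminus A_X$ is Haar null.

Indeed, the closed set $\{t\mid M(b)\cap X\neq\emptyset\}\setminus T_X$ meets each line in direction $(0,\mathbf 1)$ in one point, so it is Haar null too. Let $\bar t$ lie outside all these countably many sets, and let $\bar x\in\Psi(\bar t)$. Choose $X$ with $\bar x\in\operatorname{int}X$. Then $\bar t\in T_X\cap A_X$, and (4), (F1) and (F3) give the assertion.

*Step 2: the random perturbation.* Fix $X$ and put

$$\eta_k:=2^{-k},\qquad a_k:=\big(\eta_k^pH_X(\eta_k)\big)^{1/2},\qquad\tau_k:=\eta_k^p/a_k.$$

Let $Q_k\subset I$ be the set of centers of a smallest cover by balls of radius $\eta_k$. Choose a continuous function $\chi:[0,\infty)\to[0,\infty]$ that vanishes on $[0,1]$ and is finite exactly on $[0,2)$. With exponential variables $\xi_{k,q}$ of mean $\tau_k$, define

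$$\beta_k(i):=\min_{q\in Q_k}\big\{\chi(d(i,q)/\eta_k)-\xi_{k,q}\big\}. \tag{6}$$

Let $(e^\mu)_{\mu\ge1}$ enumerate the functions $\min\{1,\max\{0,2-d(\cdot,j)/\varrho\}\}$, where $j\in\bigcup_kQ_k$ and $\varrho>0$ is rational. Let $\zeta$ be standard Gaussian in $\mathbb R^n$, and let $\zeta_\mu$ be uniform on $[0,1]$. All random variables are taken independent. Put

$$W:=\Big(\zeta,\ \sum_\mu2^{-\mu}\zeta_\mu e^\mu+\sum_k\beta_k\Big).$$

Each $\beta_k$ is $d$-continuous, with $-\max_q\xi_{k,q}\le\beta_k\le0$. Hence $\mathbb E\|\beta_k\|\le\tau_kH_X(\eta_k)=a_k$, and by (5) the series converge uniformly almost surely. The $d$-continuous functions form a closed separable subspace of $C(I)$, so the law of $W$ is Radon.

Fix $t^0\in T$ and put $\bar t:=t^0+W$. We show that, almost surely, $\bar t\in T_X$ implies $\bar t\in A_X$. By Lemma 3.1 and Fubini's theorem, almost surely on the event $\{\bar t\in T_X\}$,

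$$\Psi_X\text{ is stable at }\bar t\text{ along every finite subfamily of }(e^\mu). \tag{7}$$

In particular, $\Psi_X(\bar t)=\{\bar x\}$. Let $\sigma_i=\bar b_i-g_i(\bar x)$ and $I_0=\{i\mid\sigma_i=0\}$.

*Step 3: growth of the slack.* Fix $k$ and condition on all variables except $(\xi_{k,q})_{q\in Q_k}$. Then $\hat b:=\bar b-\beta_k$ is fixed. By (6), the constraints of $P(\bar t)$ are equivalent to the finite system

$$G_q(x)+\xi_{k,q}\le0\quad(q\in Q_k),\qquad G_q(x):=\max_{i\in I}\big\{g_i(x)-\hat b_i-\chi(d(i,q)/\eta_k)\big\}.$$

The functions $G_q$ are finite and convex. The slack of constraint $q$ at $\bar x$ is

$$\min_{i\in I}\Big\{\sigma_i+\big[\chi(d(i,q)/\eta_k)-\xi_{k,q}-\beta_k(i)\big]\Big\}, \tag{8}$$

where the bracket is nonnegative. Apply Lemma 3.2 with $\varepsilon=\eta_k^p$. The exceptional probabilities are at most $(n+1)(e^{a_k}-1)$, hence summable. By the Borel–Cantelli lemma, the conclusion of Lemma 3.2 holds almost surely for all $k$ from some $k_0$ on.

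Let $k\ge k_0$ and $\sigma_i\le\eta_k^p$, and let $q$ attain the minimum in (6). Then $d(i,q)<2\eta_k$, and (8) is at most $\eta_k^p$. So $q$ is one of at most $n+1$ centers, and (8) vanishes. A minimizing index in (8) then lies in $I_0$ and within distance $2\eta_k$ of $q$. We have shown that $I_0$ is covered by at most $n+1$ balls of radius $2\eta_k$, and that

$$\sigma_i\le\eta_k^p\ \Longrightarrow\ \operatorname{dist}(i,I_0)\le4\eta_k\qquad(k\ge k_0).$$

By the first statement, $I_0$ consists of $m\le n+1$ points $i_1,\dots,i_m$, up to distance zero. By the second, $\operatorname{dist}(i,I_0)\le8\sigma_i^{1/p}$ whenever $\sigma_i\le\eta_{k_0}^p$. Since $d$ is bounded, assumption (i) of Proposition 3.1 follows.

Finally, choose a rational $\varrho>0$ such that the mutual distances of the $i_l$ exceed $4\varrho$. Choose $j_l\in\bigcup_kQ_k$ with $d(j_l,i_l)<\varrho/2$. By (7), the members of $(e^\mu)$ given by $(j_l,\varrho)$ satisfy assumption (ii) with $\delta=\varrho/2$. Proposition 3.1 yields $\bar t\in A_X$. □

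## 4 Special Classes and Sharpness

### 4.1 Constraint Families of Small Entropy

Suppose that $H_X(\eta)=O(\eta^{-\theta})$ for every $X$. Then (5) holds for all $p>\theta$. This gives $1$-stability almost everywhere on $\operatorname{dom}\Psi$ if $\theta<1$, and $\alpha$-stability for all $\alpha<1/\theta$ if $1\le\theta<2$.

**Corollary 4.1** *The argmin mapping of (1) is $1$-stable at almost every parameter in its domain in each of the following cases:*

*(a) The functions $g_i$ span a finite dimensional space.*

*(b) $I$ is a compact subset of a Euclidean space, and $i\mapsto g_i\in C(X)$ is Hölder continuous for every $X$.*

*(c) For some $s>n+1$, the family $(g_i)_{i\in I}$ is bounded in the Hölder space $C^s(X)$ for every $X$.*

*Proof* In cases (a) and (b), the covering numbers of $\{g_i\}$ in $C(X)$ grow at most polynomially. So $H_X(\eta)=O(\log(1/\eta))$ by (3). In case (c), the gradients are bounded in $C^{s-1}(X)$. By the Kolmogorov–Tikhomirov theorem [20], they can be covered by $\exp O(\eta^{-n/(s-1)})$ sets of diameter $\eta$ in the uniform norm. By (3), we may take $\theta=n/(s-1)<1$. □

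Case (b) allows nonsmooth data. Cases (a) and (c) ask nothing of the index set or of the dependence on $i$ beyond the standing assumptions.

### 4.2 The Exponents Cannot Be Improved

**Theorem 4.1** *Let $n\ge2$ and $1\le\theta<2$. There is a program (1) with $h=0$, a compact metric index set, and $C^2$ constraint functions whose Hessians have all eigenvalues in $[1,3]$, with the following properties.*

*(i) $H_X(\eta)=O(\eta^{-\theta})$ for every $X$. If $\theta=1$, then $(g_i)$ is also bounded in $C^s(X)$ for every $X$ and every $s<n+1$.*

*(ii) Let $\mathcal N$ be the set of all $(\bar c,\bar b)$ for which the Slater condition holds, the solution $\bar x$ is unique, and $\Psi(\bar c,\cdot)$ is not calm of order $1/\theta$ at $(\bar b,\bar x)$. Then $\mathcal N$ is not Haar null.*

*Proof* *Step 1: the constraints.* Put $m:=n$ if $\theta=1$, and $m:=2$ otherwise. Let $a:=1+m/\theta$, so that $2\le m<a\le m+1$. For a large integer $1/\rho$, define

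$$\rho_k:=\rho^{2^k},\qquad\eta_k:=\rho_k^{a-1},\qquad N_k:=\rho_k^{-m}=\eta_k^{-\theta}\qquad(k\ge1).$$

Divide $[1,2]^m$ into $N_k$ cells $q+\rho_k[0,1]^m$, $q\in Q_k$. Let

$$I:=\prod_{k\ge1}\{0,1\}^{Q_k}.$$

We call $(i_{k,q})_{q\in Q_k}$ the $k$th *letter* of $i$, and write $i|k$ for the *word* formed by the first $k$ letters. Choose $\psi\in C_c^\infty((0,1)^m)$ with $|\psi|\le1$ and $\psi(y)=y_1$ on $[\frac14,\frac34]^m$. With $\hat x:=(x_1,\dots,x_m)$, put

$$g_i(x):=\|x\|^2+\sum_{k\ge1}\rho_k^a\sum_{q\in Q_k}i_{k,q}\,\psi\Big(\frac{\hat x-q}{\rho_k}\Big).$$

For fixed $k$ the supports are disjoint, so the $k$th term has $C^s$ norm $O(\rho_k^{a-s})$, uniformly in $i$. Hence $(g_i)$ is bounded in $C^s(X)$ for all $s<a$. We fix $\rho$ so small that the Hessians have their eigenvalues in $[1,3]$, that $\|\nabla g_i(x)-2x\|\le1$, and that

$$\sum_k2^{k+1}\rho_k^{a-m}\le\tfrac12. \tag{9}$$

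If $i|(k-1)=j|(k-1)$, then, with suprema over $\mathbb R^n$ and a constant $C$,

$$\|g_i-g_j\|_\infty\le2\rho_k^a,\qquad\|\nabla g_i-\nabla g_j\|_\infty\le C\eta_k. \tag{10}$$

There are at most $4^{N_k}$ words of length $k$. For $C\eta_{k+1}\le\eta<C\eta_k$, it follows from (3) and (10) that $H_X(\eta)\le1+N_k\log4=O(\eta^{-\theta})$. This proves (i).

*Step 2: bad right-hand sides.* Call $b\in C(I)$ *bad* if there is an index $i^*$ such that:

- **(B1)** $b_i-b_{i^*}\ge\|g_i-g_{i^*}\|_\infty$ for all $i$.
- **(B2)** For infinitely many $k$, there is an index $j^k$ with $j^k|(k-1)=i^*|(k-1)$ whose $k$th letter differs from that of $i^*$ in at least $N_k/4$ places. Along these $k$, $\Delta_k:=b_{j^k}-b_{i^*}=o(1/N_k)$.

We claim that, for bad $b$, the set $\{(c,v)\in\mathbb R^{n+1}\mid(c,b+v\mathbf 1)\in\mathcal N\}$ contains a set of positive Lebesgue measure.

Write $g=g_{i^*}$. For $k$ as in (B2), let $A_k$ consist of all $x\in[1,2]^n$ such that $\hat x\in q+\rho_k[\frac14,\frac34]^m$ for a place $q$ where the two letters differ. The measure of $A_k$ is at least $2^{-m-2}$, so $A:=\limsup A_k$ has positive measure. For $\bar x\in A$ and $\lambda\in[1,2]$, put

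$$\bar c:=-\lambda\nabla g(\bar x),\qquad\bar b:=b+(g(\bar x)-b_{i^*})\mathbf 1.$$

By (B1), $M(\bar b)=\{x\mid g(x)\le g(\bar x)\}$. Since $\partial_2g(\bar x)\ge1$, the Slater condition holds. By strong convexity, $\Psi(\bar c,\bar b)=\{\bar x\}$. Moreover, there is a unit vector $w\perp\nabla g(\bar x)$ with $w_1\ne0$.

Let $k\to\infty$ through values with $\bar x\in A_k$, and write $j=j^k$. Define $b^k\in C(I)$ by

$$b_i^k:=\max\big\{\bar b_i-\Delta_k,\ g(\bar x)+\|g_i-g_j\|_\infty\big\}.$$

The triangle inequality and (B1), applied to $i$ and $j$, give $\|b^k-\bar b\|\le\Delta_k$. Since $b^k_j=g(\bar x)$, we have $M(b^k)=\{x\mid g_j(x)\le g(\bar x)\}$. The solutions $x^k$ of $P(\bar c,b^k)$ converge to $\bar x$. For large $k$, the gradient $\nabla g_j(x^k)$ is parallel to $\bar c$, so $w'\nabla g_j(x^k)=0$. On the other hand, $\bar x\in A_k$ implies

$$\nabla g_j(\bar x)=\nabla g(\bar x)\pm\eta_k(1,0,\dots,0)'+O(\eta_{k+1}).$$

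As $\nabla g_j$ is $3$-Lipschitz, we obtain

$$3\|x^k-\bar x\|\ge(|w_1|+o(1))\,\eta_k,\qquad\text{while}\qquad\|b^k-\bar b\|^{1/\theta}=o(\eta_k).$$

Thus $(\bar c,\bar b)\in\mathcal N$. The $C^1$ map $(x,\lambda)\mapsto(-\lambda\nabla g(x),\,g(x)-b_{i^*})$ has a nonsingular Jacobian on $[1,2]^{n+1}$, because there $\nabla^2g$ is positive definite and $\nabla g\ne0$. The image of $A\times[1,2]$ therefore has positive measure, which proves the claim.

*Step 3: bad right-hand sides cannot be avoided.* Let $K\subset C(I)$ be compact. We construct a random $Z\in C(I)$ such that, for each $\beta\in K$, the function $\beta+Z$ is bad with probability at least $1/2$.

By equicontinuity,

$$\omega_k:=\sup\{|\beta_i-\beta_j|:\ \beta\in K,\ i|(k-1)=j|(k-1)\}\to0.$$

For an infinite set $J\subset\mathbb N$, put $\varepsilon_k:=(\omega_k+2^{-k})^{1/2}$ if $k\in J$, and $\varepsilon_k:=2^{-k}$ otherwise. Choose $J$ so sparse that $\sum_{l\in J,\,l>k}\varepsilon_l\le2^{-k}$ for all $k\in J$. Then $\varepsilon_k\ge2^{-k}$, $\sum_k\varepsilon_k<\infty$, and

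$$\omega_k+\sum_{l>k}\varepsilon_l\le2\varepsilon_k^2\qquad(k\in J). \tag{11}$$

Attach to all words $u$ independent exponential variables $\xi_u$ of mean $1$, and put

$$\tau_k:=\varepsilon_k/N_k,\qquad Z_k(i):=\tau_k\log\xi_{i|k},\qquad Z:=\sum_kZ_k.$$

Since $\mathbb E\exp(\frac12|\log\xi_u|)<\infty$, Jensen's inequality gives $\mathbb E\|Z_k\|=O(\tau_kN_k)=O(\varepsilon_k)$. So $Z\in C(I)$ almost surely.

Fix $\beta\in K$ and put $b=\beta+Z$. For a word $u$ of length $k$, let $B_u$ and $Y_u$ be the minima of $b$ and of $b-Z_k$, respectively, over $\{i\mid i|k=u\}$. Let $u_1,u_2$ be the words of length $k$ with the smallest and the second smallest $B_u$, and put $\Delta_k:=B_{u_2}-B_{u_1}$.

Condition on all $Z_l$ with $l\ne k$. The variables $\exp(B_u/\tau_k)=\xi_u\exp(Y_u/\tau_k)$ are then independent and exponential, with rates $\exp(-Y_u/\tau_k)$. Let $\pi_u$ be these rates, normalized to sum to one. For $\delta\geq0$ and $u\ne v$, direct integration gives

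$$\mathbb P(u_1=u,\ \Delta_k>\delta)=\frac{\pi_u}{\pi_u+e^{\delta/\tau_k}(1-\pi_u)},\qquad\mathbb P(u_1=u,\ u_2=v)=\frac{\pi_u\pi_v}{1-\pi_u}. \tag{12}$$

Summing the first formula over $u$ yields $\mathbb P(\Delta_k\le\delta)\le1-e^{-\delta/\tau_k}\le\delta/\tau_k$. By (9), with probability at least $1/2$,

$$\Delta_k>2\rho_k^a\qquad\text{for all } k. \tag{13}$$

Let $i^*$ minimize $b$. If (13) holds and $i$ first differs from $i^*$ in the $k$th letter, then $b_i-b_{i^*}\ge\Delta_k>2\rho_k^a$. Together with (10), this gives (B1).

To obtain (B2), let $k\in J$ be large. If two words $u,v$ of length $k$ differ only in the last letter, then

$$|Y_u-Y_v|\le\Omega_k:=\omega_k+2\sum_{l>k}\|Z_l\|.$$

By (11) and Markov's inequality, $\Omega_k\le\varepsilon_k/16$ outside an event of probability $O(\varepsilon_k)$. This event does not depend on $Z_k$. Outside it, $\pi_u\le e^{N_k/16}\pi_v$ for all such pairs $u,v$. Consequently, the distribution of the last letter under $\pi$ is at most $e^{N_k/16}$ times the uniform distribution.

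By Hoeffding's inequality, a Hamming ball of radius $N_k/4$ has uniform measure at most $e^{-N_k/8}$. Its measure under $\pi$ is thus at most $e^{-N_k/16}$. In particular, all $\pi_u\le1/2$. Now (12) shows that the last letters of $u_1$ and $u_2$ differ in fewer than $N_k/4$ places with conditional probability at most $2e^{-N_k/16}$. It also shows that $\Delta_k>\varepsilon_k^{1/2}/N_k$ has conditional probability at most $2\exp(-\varepsilon_k^{-1/2})=O(\varepsilon_k)$.

All these probabilities are summable over $J$. Hence, almost surely, for all large $k\in J$ the last letters differ in at least $N_k/4$ places and $\Delta_k\le\varepsilon_k^{1/2}/N_k$. Let $j^k$ minimize $b$ over $\{i\mid i|k=u_2\}$. If (13) holds, then for large $k\in J$,

$$b_{j^k}-b_{i^*}=\Delta_k\le\rho_k^m=\rho_{k-1}^{2m}\le\rho_{k-1}^a<\Delta_{k-1}.$$

This forces $j^k|(k-1)=i^*|(k-1)$. So (B2) holds, and $b$ is bad.

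*Step 4: conclusion.* Suppose that $\mathcal N$ lies in a Borel set $E$ with $\nu(E+t)=0$ for all $t$, where $\nu$ is a probability measure with compact support. Apply Step 3 to the projection $K$ of this support onto $C(I)$. Let $(\zeta,\zeta_0)$ be standard Gaussian in $\mathbb R^{n+1}$ and independent of $Z$, and put $W:=(\zeta,Z+\zeta_0\mathbf 1)$. By Steps 2 and 3, $\mathbb P(t+W\in E)>0$ for every $t\in\operatorname{supp}\nu$. Since $T$ is separable here, Fubini's theorem gives

$$0<\int\mathbb P(t+W\in E)\,d\nu(t)=\mathbb E\,\nu(E-W)=0,$$

a contradiction. □

At the parameters constructed in Step 2, the feasible set is described by a single $C^2$, strongly convex constraint with a positive multiplier, much as in [2, Example 3.2]. Calmness is destroyed entirely by redundant constraints.

## 5 Conclusions

The level set test of [1, 2] can fail on open sets of parameters, so it does not decide whether the argmin mapping of a convex semi-infinite program is typically calm. We have shown that it is calm at almost every solvable parameter when the constraint family has entropy $O(\eta^{-\theta})$ with $\theta<1$. For $n\ge2$, entropy $O(\eta^{-1})$ is not enough, and for $1\le\theta<2$ the Hölder orders guaranteed by the bound $O(\eta^{-\theta})$ are exactly those below $1/\theta$. In terms of uniform smoothness of the constraints, the critical order for $n\ge2$ is $n+1$. Our results do not decide the borderline case $s=n+1$, nor whether the summability condition (5) can be relaxed by logarithmic factors.
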